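\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bc}{\boldsymbol{c}}

\begin{document}

\title{Optimal Approximation Rates of Fully Connected\\ Binarized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
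\maketitle

\begin{abstract}
Binarized neural networks (BNNs) use only the values $\pm1$ for their hidden weights and activations. Yayla, G\"unzel, Ramosaj and Chen showed that fully connected BNNs with two hidden layers approximate every Lipschitz function of real inputs, and that one hidden layer does not suffice. We determine the worst-case uniform error of these networks up to constant factors, for every H\"older smoothness $s>0$, dimension $d\ge2$, width $W$ and number $h\ge2$ of hidden layers: (1) for $h=2$ it is $W^{-\min\{s,1\}}+(W\log W)^{-s/(d-1)}$, and we also find it for every pair of unequal widths; (2) for $h\ge3$ it is $W^{-\min\{s,1\}}+(hW^2)^{-s/d}$; (3) for $h\ge3$ and arbitrary real weights, the only change is that $hW^2$ becomes $hW^2\log W$. The last result closes the polynomial gap between the known bounds for deep Heaviside networks at these depths. For $s\le1$, or for $h\ge5$, the rates in (1) and (2) are attained with binary output weights and one scaling factor.
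\end{abstract}

\section{Introduction}\label{sec:intro}

Memory traffic and arithmetic limit the size of the neural networks (NNs) that can run on small devices. Binarized neural networks (BNNs)~\cite{hubara} address both costs. A weight or an activation occupies one bit, and an inner product reduces to XNOR operations and a bit count. These savings are only worthwhile if a BNN does not need many more neurons than the network it replaces.

Yayla, G\"unzel, Ramosaj and Chen~\cite{yayla} studied universal approximation (UA) for fully connected BNNs (FC-BNNs), in which no hidden weight may be zero. For real inputs they proved that UA fails with one hidden layer and holds for Lipschitz functions with two. Their proof cuts the $d$-dimensional domain into small parallelotopes. If only one second-layer neuron is kept for each parallelotope, it reaches error $\eps$ with $O(\eps^{-d})$ neurons.

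The correct size has remained unclear even for networks with binary activations and \emph{real} weights, known as Heaviside networks. For width $W$ and H\"older smoothness $s$, the bounds given by Kong, Chen, Langer and Schmidt-Hieber~\cite[Table~1]{kong} place their error between the orders
\begin{equation}\label{eq:known}
W^{-1}\qquad\text{and}\qquad W^{-\min\{s,(d+1)/2\}/d}.
\end{equation}
We show that binary weights and two hidden layers already improve this upper bound by a power of $W$, for all $s>0$ and $d\ge2$.

\textbf{Our contributions} are matching upper and lower bounds for the worst-case uniform error on the H\"older ball of smoothness $s$. We write $\bar s=\min\{s,1\}$.
\begin{itemize}
\item For FC-BNNs with two hidden layers of widths $n_1$ and $n_2$, Sections~\ref{sec:two} and~\ref{sec:neg} show that the error has order
\begin{equation}\label{eq:main}
n_1^{-\bar s}+(n_2\Lambda)^{-s/(d-1)},\qquad\text{where}\quad
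\Lambda=\log\Big(2+\min\Big\{n_2,\frac{n_1^{d-1}}{n_2}\Big\}\Big).
\end{equation}
In the Lipschitz setting of~\cite{yayla}, the necessary and sufficient number of neurons is therefore $\Theta(\eps^{-1})$ for $d=2$ and $\Theta(\eps^{-(d-1)}/\log(1/\eps))$ for $d\ge3$.

\item For FC-BNNs with $h\ge3$ hidden layers of width $W$, Section~\ref{sec:deep} shows that the error has order $W^{-\bar s}+(hW^2)^{-s/d}$, uniformly in $h$ and $W$. For Lipschitz functions and any fixed $h\ge3$, this amounts to $\Theta(\eps^{-d/2})$ neurons.

\item For real weights and $h\ge3$, Section~\ref{sec:real} replaces~\eqref{eq:known} by the exact order $W^{-\bar s}+(hW^2\log W)^{-s/d}$. From three hidden layers on, binarizing the weights thus costs at most a factor $O(\sqrt{\log W})$ in width.

\item Section~\ref{sec:output} shows that binarizing the output weights as well, with one scaling factor, preserves the order of the error at width $W$ if $s\le1$ or $h\ge5$.
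\end{itemize}

Section~\ref{sec:related} reviews earlier work and the ideas we take from it. Section~\ref{sec:model} fixes the model and prepares two tools, and Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Related Work}\label{sec:related}

Earlier work bears on our problem from three sides: (i) quantized weights, (ii) binary activations, and (iii) circuit complexity. On the first side, we use the model of~\cite{yayla}, together with its first layer of parallel thresholds and its device of duplicating neurons to obtain integer weights. That first layer goes back to~\cite{spallanzani}. One-bit weights with quadratic or ReLU activations are studied in~\cite{gunturk}, and binary weights under fixed-point arithmetic in~\cite{park}. For $s\le1$, finite $p$ and $B\ge2$ bits per parameter, Li, Shen, Yang and Zhang~\cite{li} obtain the sharp $L^p$ rate $(W^2B)^{-s/d}$. They use a specially designed real-valued activation and more than thirteen hidden layers.

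On the second side, the closest work is~\cite{kong}. It proves the lower bound in~\eqref{eq:known} by restricting a network to a line, an argument we reuse in Lemma~\ref{lem:test}(b). The upper bound in~\eqref{eq:known} comes from the shallow networks of Yang and Zhou~\cite{yangzhou}. The two-hidden-layer construction in~\cite{kong} for Lipschitz functions has order $\eps^{-d}$ neurons. After adding skip connections from the real input, the authors obtain the rate $(hW^2)^{-s/d}$ up to logarithmic factors, for sufficiently large depth. They leave open whether networks without this addition benefit from large depth. Our networks have no skip connections, and our bounds have no logarithmic gaps. Like~\cite{kong}, we evaluate Taylor polynomials through products of binary digits. Coding a smooth function with boundedly many bits per cell, and testing against sums of bumps, are classical methods~\cite{kt}. Multiscale piecewise polynomials with rounded coefficients were used for ReLU networks by Siegel~\cite{siegel}.

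On the third side, storing a table in the weights between two layers, with an extra logarithmic factor for large weights, is an idea of Nechiporuk~\cite{nechiporuk} and Lupanov~\cite{lupanov}; see also Maass~\cite{maass}. It underlies Sections~\ref{sec:deep} and~\ref{sec:real}. Furthermore, every Boolean $n\times n$ matrix is a linear combination of $O(n/\log n)$ \emph{blocky} matrices, which test a row label and a column label for equality. See Pudl\'ak and R\"odl~\cite{pudlak} and Avraham and Yehudayoff~\cite{avraham}, who also relate these matrices to sums of threshold gates. Lemma~\ref{lem:labels} is a version of this fact, and we include a proof. Our two-layer construction applies it to tiles whose size is adapted to the width of the first layer.

\section{System Model and Preliminary Results}\label{sec:model}

\subsection{Networks and Approximation Errors}

We fix $d\ge2$, $s>0$ and a compact set $X\subset\Rbb^d$ with non-empty interior. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $s$ and $X$. Logarithms have base two, $[n]=\{0,\dots,n-1\}$, and $\ind{\cdot}\in\{0,1\}$ is the indicator of a statement.

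Let $r=\lceil s\rceil-1$. The H\"older ball $\Hcal^s$ consists of all $f\in C^r(\Rbb^d)$ with $|\partial^\nu f|\le1$ for $|\nu|\le r$ and
\[
|\partial^\nu f(\bx)-\partial^\nu f(\by)|\le\norm{\bx-\by}^{s-r}\qquad\text{for }|\nu|=r.
\]
Every Lipschitz function on $X$ extends to a bounded Lipschitz function on $\Rbb^d$, so $s=1$ is the setting of~\cite{yayla} up to scaling.

For $b\in\Rbb$, let $\sigma_b(t)=1$ if $t>b$ and $\sigma_b(t)=-1$ otherwise. An FC-BNN with $h$ hidden layers computes
\[
\boldsymbol\phi^0=\bx,\qquad
\phi^\ell_j=\sigma_{b^\ell_j}\Big(\sum_i w^\ell_{i,j}\phi^{\ell-1}_i\Big)\quad(1\le\ell\le h),\qquad
\Ocal(\bx)=\sum_j w^{h+1}_j\phi^h_j.
\]
Here \emph{every} $w^\ell_{i,j}$ lies in $\{\pm1\}$, while the thresholds and the output weights are real. We study
\[
E(n_1,\dots,n_h)=\sup_{f\in\Hcal^s}\ \inf_{\Ocal}\ \sup_{\bx\in X}|\Ocal(\bx)-f(\bx)|,
\]
where $\Ocal$ ranges over the FC-BNNs with at most $n_\ell$ neurons in hidden layer $\ell$. For $W\ge2$ we put $E_h(W)=E(W,\dots,W)$. We write $E_h^{\Rbb}(W)$ for the same quantity when all weights may be real. We write $E_h^{\pm}(W)$ when all weights, including the output weights, lie in $\{\pm1\}$ and the output is multiplied by one rational factor. Thus $E^{\Rbb}_h(W)\le E_h(W)\le E^{\pm}_h(W)$.

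In all upper bounds it suffices to construct networks of widths $O(n_\ell)$ instead of $n_\ell$. Indeed, our error bounds change by a constant factor when the widths are divided by a constant and rounded down. If some width is smaller than that constant, the claimed bound is $\gtrsim1$ and the zero function attains it.

\subsection{Preliminary Results on Gates and Expansions}

We describe our networks as layered \emph{circuits} with values in $\{0,1\}$. A gate in the first layer has the form $\ind{\bv^\top\bx>b}$ with $\bv\in\{\pm1\}^d$. A gate in a later layer has the form $\ind{\sum_i a_iu_i>b}$, where the $u_i$ are the gates of the preceding layer and $a_i\in\Zbb$. The \emph{load} of a gate is the smallest positive integer that bounds the absolute values of all weights leaving it.

\begin{lemma}\label{lem:dup}
Consider a circuit with $h$ layers in which the loads of layer $\ell<h$ sum to $A_\ell$ and the last layer consists of $u_1,\dots,u_n$. Every combination $\sum_i\gamma_iu_i$ is computed by an FC-BNN of widths at most $2A_1,\dots,2A_{h-1},2n$. If the $\gamma_i$ lie in $\{0,\pm\alpha\}$ and do not all vanish, the output weights can be taken in $\{\pm\alpha/2\}$.
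\end{lemma}

\begin{proof}
Replace a gate $u$ of load $A$ in a layer $\ell<h$ by $2A$ identical neurons with output $2u-1$. To realize an outgoing weight $a$, connect $A+a$ of them with weight $+1$ and the other $A-a$ with weight $-1$. Together they contribute $4au-2a$, so the receiving neuron uses the threshold $4b-2\sum_ia_i$ in place of $b$. In the last layer, delete the gates with $\gamma_i=0$. Represent each other gate by two neurons with outputs $2u_i-1$ and $1$, both with output weight $\gamma_i/2$. The constant neuron is obtained from a sufficiently negative threshold.
\end{proof}

All our circuits have the same first layer. Choose linearly independent $\bv^1,\dots,\bv^d\in\{\pm1\}^d$, for instance the all-ones vector and $d-1$ vectors that differ from it in one entry. Choose $R$ with $|\bx^\top\bv^i|<R$ on $X$ for all $i$. We pass to the coordinates $y_i=(\bx^\top\bv^i+R)/(2R)$, which lie in $(0,1)$ on $X$. For $f\in\Hcal^s$, the function $g$ defined by $g(\by)=f(\bx)$ lies in a fixed multiple of $\Hcal^s$. Given $Q=2^q$, put $z_i=\lceil Qy_i\rceil-1\in[Q]$. Then
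\begin{equation}\label{eq:round}
|f(\bx)-g(\bz/Q)|\lesssim Q^{-\bar s}\qquad(\bx\in X).
\end{equation}
The first layer consists of the $dQ$ gates $\chi_{i,t}=\ind{y_i>t/Q}=\ind{z_i\ge t}$ with $t\in[Q]$. Every $a:[Q]\to\Zbb$ satisfies
\begin{equation}\label{eq:incr}
a(z_i)=a(0)+\sum_{t=1}^{Q-1}\big(a(t)-a(t-1)\big)\chi_{i,t}.
\end{equation}
Hence a second-layer gate can compare any sum $a_1(z_1)+\dots+a_d(z_d)$ of such functions with a threshold, and its weights are their increments.

We call the bits in $z_i/Q=\sum_{t=1}^q\beta_{i,t}2^{-t}$ the \emph{digits} of $\bz$. For $0\le j\le q$, the vector $\bk^j=\lfloor2^j\bz/Q\rfloor\in[2^j]^d$ indexes the dyadic cube of side $2^{-j}$ that contains $\bz/Q$. A \emph{term of level $j$} is a function
\begin{equation}\label{eq:term}
\tau(\bz)=\pi(\bz)\,\ind{\bk^j\in S},
\end{equation}
where $S\subseteq[2^j]^d$ and $\pi$ is a product of at most $r$ digits. The empty product is $1$. The next lemma reduces approximation to the exact computation of terms, of which only boundedly many lie on the finest level.

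\begin{lemma}\label{lem:exp}
Let $f\in\Hcal^s$ and $K=2^J$ with $0\le J\le q$. There is a combination $F=\sum_\mu\gamma_\mu\tau_\mu$, with $M_j$ terms of level $j$ for $j=0,\dots,J$, such that
\begin{equation}\label{eq:exp}
\sup_{\bx\in X}|f(\bx)-F(\bz)|\lesssim Q^{-\bar s}+K^{-s}
\qquad\text{and}\qquad M_j\lesssim2^{\theta(J-j)}.
\end{equation}
We may require either of the following:
\begin{itemize}
\item[(a)] $\theta=1/2$ and $\sum_\mu|\gamma_\mu|\lesssim1$;
\item[(b)] provided that $s\le1$: $\theta=s$ and $\gamma_\mu=\pm2^{-\lceil Js\rceil}$ for all $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1:} Rounding the coefficients.
Put $\eta_j=2^{-\lceil js\rceil}$ and $P_{-1}=0$. We define functions $P_j$ on $[0,1)^d$ that are polynomials of degree at most $r$ on each cube $2^{-j}(\bk+[0,1)^d)$. On such a cube, let $g_{\bk}$ be the Taylor polynomial of $g$ of degree $r$ at $2^{-j}\bk$, so that $|g-g_{\bk}|\lesssim\eta_j$. Write $(g_{\bk}-P_{j-1})/\eta_j$ as a polynomial in $\bu=2^j\by-\bk\in[0,1)^d$, round its coefficients to nearest integers $c_{j,\nu}(\bk)$, and set
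\[
P_j=P_{j-1}+\eta_j\sum_{|\nu|\le r}c_{j,\nu}(\bk)\bu^\nu.
\]
Whatever $P_{j-1}$ is, we have $|P_j-g_{\bk}|\le\binom{d+r}{r}\eta_j$. Hence $|g-P_j|\lesssim\eta_j$, with a constant independent of $j$. Applying this to $j-1$, or using $|g|\lesssim1$ if $j=0$, gives $|g_{\bk}-P_{j-1}|\lesssim\eta_j$ on the cube. All norms on the polynomials of degree at most $r$ are equivalent, so $|c_{j,\nu}(\bk)|\lesssim1$.

\textbf{Step 2:} Truncating the variables.
At $\by=\bz/Q$ we have $\bk=\bk^j$ and $u_i=\sum_{t=1}^{q-j}\beta_{i,j+t}2^{-t}$. In the summand of level $j$ of $P_J$, keep only the digits with $t\le p_j:=\lceil(s+1)(J-j)\rceil$, and call the resulting function $F$. Each monomial changes by at most $r2^{-p_j}$, so
\[
|F(\bz)-P_J(\bz/Q)|\lesssim\sum_{j=0}^J2^{-js}2^{-(s+1)(J-j)}\le2K^{-s}.
\]
Together with~\eqref{eq:round} and Step~1, this proves the error bound.

\textbf{Step 3:} Counting the terms.
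A truncated monomial expands into at most $(p_j+1)^r$ products of at most $r$ digits, with non-negative coefficients of sum at most one. Moreover, $c_{j,\nu}=\sum_{t\ge1}(\ind{c_{j,\nu}\ge t}-\ind{c_{j,\nu}\le-t})$, where only $O(1)$ values of $t$ are needed. Level $j$ therefore has $O((J-j+1)^r)=O(2^{(J-j)/2})$ terms, and their coefficients have absolute sum $O(\eta_j)$. This proves (a). If $s\le1$, then $r=0$, and level $j$ has $O(1)$ terms with coefficients $\pm\eta_j$. Splitting each into $\eta_j/\eta_J$ equal parts proves (b).
\end{proof}

\section{Two Hidden Layers, FC-BNN, Arbitrary Widths}\label{sec:two}

In this section we prove the upper bound in~\eqref{eq:main}. A term of the finest level is a table with $K^d$ entries, and each second-layer neuron has to account for about $K\Lambda$ of them. We achieve this with neurons that compare two labels. The labels come from the following lemma.

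\begin{lemma}\label{lem:labels}
Let $m\ge1$ be an integer, $T=4^m$ and $B=mT/2$. There are $T$ maps $\lambda_t:[B]\to\{0,\dots,T/2\}$ with the following property. For every $U\subseteq[B]$ there are integers $\kappa_t\in\{-1,\dots,T/2\}$ such that
\[
\ind{\omega\in U}=\sum_t\ind{\lambda_t(\omega)=\kappa_t}\qquad\text{for all }\omega\in[B].
\]
\end{lemma}

\begin{proof}
Let $\Fbb$ be the field with $P=2^m$ elements, and let $t=(t_1,t_2)$ range over $\Fbb^2$. Partition $[B]$ into groups $G_1,\dots,G_{T/2}$ of $m$ elements, and identify the subsets of each group with $\Fbb$. Assign to each group a slope $\xi_i\in\Fbb$, using every slope $P/2$ times. Let $G_i(t)\subseteq G_i$ be the subset identified with $t_2-\xi_it_1$. Define $\lambda_t(\omega)=i$ if $\omega\in G_i(t)$, and $\lambda_t(\omega)=0$ if there is no such $i$.

Given $U$, the set $L_i=\{t:G_i(t)=U\cap G_i\}$ is a line of slope $\xi_i$. If a set $I$ of groups has exactly $n$ different slopes, then $n\le P$ and $|I|\le nP/2$. Lines of different slopes meet in one point, so
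\[
\Big|\bigcup_{i\in I}L_i\Big|\ge nP-\binom n2\ge\frac{nP}{2}\ge|I|.
\]
By Hall's marriage theorem there are distinct points $t(i)\in L_i$. Put $\kappa_{t(i)}=i$, and $\kappa_t=-1$ for all other $t$. The summand for $t(i)$ is the indicator of $U\cap G_i$, and the other summands vanish.
\end{proof}

We will use that $|\lambda_t(\omega)-\kappa_t|\le T/2+1<T$.

\begin{theorem}\label{thm:two}
For all $n_1,n_2\ge1$, with $\Lambda$ as in~\eqref{eq:main},
\[
E(n_1,n_2)\lesssim n_1^{-\bar s}+(n_2\Lambda)^{-s/(d-1)}.
\]
\end{theorem}

\begin{proof}
Take $F$ from Lemma~\ref{lem:exp}(a). We only use~\eqref{eq:exp} and $\theta<d-1$. We first show that, for every integer $1\le m\le J+1$, the function $F$ is computed exactly by an FC-BNN of widths
\begin{equation}\label{eq:widths}
O(Q+4^mK)\qquad\text{and}\qquad O(K^{d-1}/m).
\end{equation}
The values of $Q$, $K$ and $m$ are chosen at the end.

\textbf{Second Layer:}
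Consider a term~\eqref{eq:term} of level $j$, and write $N=2^j$ and $\bk^j=(k_1,\dots,k_d)$. Apply Lemma~\ref{lem:labels} with $m_j=\min\{m,\lfloor j/3\rfloor+1\}$, so that $T=4^{m_j}$ and $B=m_jT/2\le8^{m_j}/4\le2N$. For $i=1,2$ write $k_i=Ba_i+\omega_i$ with $a_i\in\Zbb$ and $\omega_i\in[B]$. This cuts the $(k_1,k_2)$-plane into tiles of side $B$. We treat all tiles on one diagonal $a_2-a_1=\delta$ at once. There are at most $2\lceil N/B\rceil-1\le4N/B$ diagonals.

Fix $\delta$ and $\bk'=(k'_3,\dots,k'_d)\in[N]^{d-2}$, where $\bk'$ is empty if $d=2$. For each $k_1$, let $\kappa_t(k_1)$ be the labels that Lemma~\ref{lem:labels} gives for the set
\[
U=\big\{\omega\in[B]:(k_1,\,B(a_1+\delta)+\omega,\,\bk')\in S\big\}.
\]
Let $e(\bz)$ be the number of $i\ge3$ with $k_i\ne k'_i$, plus the number of vanishing factors of $\pi(\bz)$. Define
\begin{equation}\label{eq:Delta}
\Delta_{\delta,\bk',t}(\bz)=e(\bz)+(d+r)\Big(\lambda_t(\omega_2)-\kappa_t(k_1)+T\,(a_2-a_1-\delta)\Big).
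\end{equation}
We have $0\le e<d+r$ and $|\lambda_t-\kappa_t|<T$. Therefore~\eqref{eq:Delta} vanishes if and only if $e=0$, $a_2-a_1=\delta$ and $\lambda_t(\omega_2)=\kappa_t(k_1)$. If $\pi(\bz)=0$, this never happens. If $\pi(\bz)=1$, the first two conditions select one pair $(\delta,\bk')$, and for this pair the third condition holds for exactly $\ind{\bk^j\in S}$ values of $t$. Consequently,
\begin{equation}\label{eq:tau}
\tau=\sum_{\delta,\bk',t}\ind{\Delta_{\delta,\bk',t}=0}
=\sum_{\delta,\bk',t}\Big(\ind{\Delta_{\delta,\bk',t}>-1}-\ind{\Delta_{\delta,\bk',t}>0}\Big).
\end{equation}
The function~\eqref{eq:Delta} is a sum of integer functions of single coordinates $z_i$. By~\eqref{eq:incr}, each indicator on the right of~\eqref{eq:tau} is a second-layer gate.

The number of triples $(\delta,\bk',t)$ is at most $(4N/B)N^{d-2}T=8N^{d-1}/m_j$. Since $m\le J+1\le(j+1)(J-j+1)$, we have $m_j\ge\min\{m,(j+1)/3\}\ge m/(3(J-j+1))$. The number of gates for all terms is therefore at most
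\[
\sum_{j=0}^J16M_j\frac{2^{j(d-1)}}{m_j}
\lesssim\frac{K^{d-1}}{m}\sum_{i\ge0}(i+1)2^{-(d-1-\theta)i}
\lesssim\frac{K^{d-1}}{m}.
\]
The function $F$ is a combination of these gates with coefficients $\pm\gamma_\mu$.

\textbf{First Layer:}
We bound the increments of~\eqref{eq:Delta} as $z_i$ increases by one. The factors of $\pi$ contribute at most $r$. All other parts depend on $z_i$ only through $k_i$, so they change only when $z_i$ reaches a multiple of $Q/N$, which is a multiple of $Q/K$. At such a position they change by $O(T)=O(4^m)$, because $a_1$ and $a_2$ change by at most one. Hence at most $dK$ first-layer gates have load $O(4^m)$, and all others have load $O(1)$. Lemma~\ref{lem:dup} now gives~\eqref{eq:widths}.

\textbf{Choice of Parameters:}
Let $\rho=\min\{n_2,n_1^{d-1}/n_2\}$, so that $\Lambda=\log(2+\rho)\ge1$. Let $Q$ and $K$ be the largest powers of two with
\[
Q\le n_1,\qquad K\le\min\{n_1,(n_2\Lambda)^{1/(d-1)}\},
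\]
and let $m=\lceil\Lambda/(4d)\rceil$. From $\rho\le\min\{n_2,n_1^{d-1}\}\le(2K)^{d-1}$ we get $\Lambda\le d(J+1)$, so $m\le J+1$ as required. Clearly $K^{d-1}/m\le4dn_2$. Moreover, $4^m\le4(2+\rho)^{1/(2d)}$. If $\rho\le1$, this gives $4^mK\lesssim n_1$ directly. If $\rho>1$, the same bound follows from
\[
(4^mK)^{d-1}\lesssim(2+\rho)^{1/2}\,n_2\log(2+\rho)\lesssim n_2\rho\le n_1^{d-1}.
\]
Thus the widths in~\eqref{eq:widths} are $O(n_1)$ and $O(n_2)$. By~\eqref{eq:exp}, the error is $O(n_1^{-\bar s}+n_1^{-s}+(n_2\Lambda)^{-s/(d-1)})$, and $n_1^{-s}\le n_1^{-\bar s}$.
\end{proof}

\section{Negative Result: Two Hidden Layers, FC-BNN, Arbitrary Widths}\label{sec:neg}

We now show that Theorem~\ref{thm:two} cannot be improved for any pair of widths. Counting the $n_1n_2$ weights does not suffice for this. The obstacle is that, on a regular grid, binary weights allow only few different first-layer neurons, however wide the layer is.

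Fix a cube $\bx_0+[0,\zeta]^d\subseteq X$ with $\zeta>0$. For an integer $K\ge2$, let $\Gamma_K=\{\bx_0+\zeta\bk/K:\bk\in[K]^d\}$. The \emph{pattern} of a network is the vector $(\ind{\Ocal(\bx)>0})_{\bx\in\Gamma_K}$.

\begin{lemma}\label{lem:test}
Let $E$ be the worst-case error on $\Hcal^s$ of a class of networks with activations $\sigma_b$ and possibly real weights.
\begin{itemize}
\item[(a)] If the class has fewer than $2^{K^d}$ patterns on $\Gamma_K$, then $E\gtrsim K^{-s}$.
\item[(b)] If all its networks have at most $n_1$ first-layer neurons, then $E\gtrsim n_1^{-\bar s}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), fix a smooth $\varphi$ with $\varphi(\boldsymbol0)=1$ and support in the ball of radius $\zeta/4$. There is a constant $c>0$ such that all functions
\[
f(\bx)=cK^{-s}\sum_{\bx'\in\Gamma_K}\pm\varphi(K(\bx-\bx'))
\]
belong to $\Hcal^s$. Indeed, the supports are disjoint, so the derivatives of order $i\le r+1$ are $O(cK^{i-s})$. Over a distance $t$, those of order $r$ therefore vary by $O(cK^{r-s}\min\{1,Kt\})=O(ct^{s-r})$. Choose the signs according to a missing pattern. Every network then has error at least $cK^{-s}$ at some grid point.

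For (b), each first-layer neuron switches at most once along a line, so the output changes at most $n_1$ times. A pattern that alternates along a row of $\Gamma_{n_1+2}$ is thus missing, and (a) gives $E\gtrsim n_1^{-s}$. Also, a network takes at most $n_1+1$ values on an edge of the cube. A fixed $f\in\Hcal^s$ that is not constant on this edge takes all values in an interval, which gives $E\gtrsim n_1^{-1}$.
\end{proof}

We use two counting facts. First, affine half-spaces in $\Rbb^n$ have VC dimension $n+1$, so by Sauer's lemma~\cite[Chapter~3]{anthony} they cut out at most $(M+1)^{n+1}$ subsets of $M$ points. Hence thresholding real combinations of $n$ fixed functions on $\Gamma_K$ produces at most
\begin{equation}\label{eq:sauer}
(K^d+1)^{n+1}
\end{equation}
different functions. Second, for $\bv\in\{\pm1\}^d$ the integer $\bv^\top\bk$ takes $d(K-1)+1$ values on $[K]^d$, so thresholding it produces at most $dK$ functions. There is thus a list
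\begin{equation}\label{eq:list}
\psi_1,\dots,\psi_D:\Gamma_K\to\{\pm1\},\qquad D=2^ddK,
\end{equation}
that contains the restriction of every first-layer neuron of every FC-BNN.

\begin{theorem}\label{thm:twolower}
For all $n_1,n_2\ge1$ and $W\ge2$,
\[
E(n_1,n_2)\asymp n_1^{-\bar s}+(n_2\Lambda)^{-s/(d-1)}
\qquad\text{and}\qquad
E_2(W)\asymp W^{-\bar s}+(W\log W)^{-s/(d-1)}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:two} and Lemma~\ref{lem:test}(b), the first claim reduces to $E(n_1,n_2)\gtrsim(n_2\Lambda)^{-s/(d-1)}$.

\textbf{Step 1:} Counting the patterns.
Collect the first-layer neurons that agree on $\Gamma_K$. A second-layer neuron then takes the form $\sigma_b(\sum_{i=1}^Da_i\psi_i)$, with $a_i\in\Zbb$ and $\sum_i|a_i|\le n_1$. The number of such vectors $(a_i)$ is at most
\[
2^D\binom{n_1+D}{D}\le\big(6(1+n_1/D)\big)^D,
\]
and each produces at most $K^d+1$ functions as $b$ varies. Independently of this, \eqref{eq:sauer} bounds the number of these functions by $(K^d+1)^{D+1}$. Taking the smaller bound, the number $Z$ of possible second-layer neurons on $\Gamma_K$ satisfies
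\[
\log Z\lesssim K\log\big(2+\min\{K,n_1/K\}\big).
\]
We may assume that there are exactly $n_2$ second-layer neurons, by adding some with output weight zero. Applying~\eqref{eq:sauer} to the output, there are at most $Z^{n_2}(K^d+1)^{n_2+1}$ patterns. The logarithm of this number is
\begin{equation}\label{eq:count}
O\Big(n_2K\log\big(2+\min\{K,n_1/K\}\big)\Big).
\end{equation}

\textbf{Step 2:} Choosing the grid.
Let $K=\lceil A(n_2\Lambda)^{1/(d-1)}\rceil$ with $A\ge2$. Since $1\le\Lambda\le2n_2$, we have $K\le4An_2^2$ and
\[
n_1/K\le(n_1^{d-1}/n_2)^{1/(d-1)}\le1+n_1^{d-1}/n_2.
\]
Hence $\log(2+\min\{K,n_1/K\})\lesssim\Lambda\log A$, and~\eqref{eq:count} is $O(K^dA^{1-d}\log A)$ with a constant independent of $A$. For a sufficiently large constant $A$ this is less than $K^d$, and Lemma~\ref{lem:test}(a) proves the first claim.

For the second claim, let $n_1=n_2=W$. If $d\ge3$, then $\Lambda=\log(2+W)$. If $d=2$, both formulas have the order of their first summand.
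\end{proof}

\begin{remark}
The bound $Z\le(K^d+1)^{D+1}$ uses neither $n_1$ nor the integrality of the $a_i$. The lower bound $(n_2\log(2+n_2))^{-s/(d-1)}$ therefore persists with an arbitrarily wide first layer and real weights in the second. It is caused by the binary weights on the inputs alone.
\end{remark}

\section{Three or More Hidden Layers, FC-BNN}\label{sec:deep}

A third hidden layer removes the obstacle of Section~\ref{sec:neg}. The second layer can then combine several coordinates into one address, and each further layer stores about $W^2$ table entries.

\begin{theorem}\label{thm:deep}
For all $h\ge3$ and $W\ge2$,
\[
E_h(W)\asymp W^{-\bar s}+(hW^2)^{-s/d}.
\]
\end{theorem}

\begin{proof}
Let $Q$ and $K$ be the largest powers of two with $Q\le W$ and $K\le\min\{W,(hW^2)^{1/d}\}$. Take $F$ from Lemma~\ref{lem:exp}(a), which has the required accuracy. We only use~\eqref{eq:exp} and $0<\theta\le1$. In particular, the number of terms is $M=\sum_jM_j\lesssim K^\theta\le W$. We compute $F$ by a circuit with $O(W)$ gates per layer and loads $O(1)$. The upper bound then follows from Lemma~\ref{lem:dup}.

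\textbf{Second Layer:}
List the $dq$ digits in the order $\beta_{1,1},\dots,\beta_{d,1},\beta_{1,2},\dots,\beta_{d,q}$. The first $jd$ of them determine $\bk^j$. Let $\bp$ be the string of the first $q$ digits. The second layer consists of the \emph{address gates}: the $dq$ digits and the $Q$ indicators $\ind{\bp=\bp'}$ with $\bp'\in\{0,1\}^q$. Each is a conjunction of at most $d$ conditions on distinct single coordinates $z_i$. Summing the indicators of these conditions and using~\eqref{eq:incr} realizes it with weights in $\{0,\pm1\}$. The address gates are copied to all later layers.

\textbf{Later Layers:}
Consider a term~\eqref{eq:term} of level $j$. Let $\bc$ be the string of digits in positions $q+1,\dots,jd$, which is empty if $jd\le q$. It takes $\max\{1,2^{jd}/Q\}$ values. Since $\bp$ and $\bc$ determine $\bk^j$, there are sets $S(\bc')\subseteq\{0,1\}^q$ with
\begin{equation}\label{eq:pieces}
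\tau=\sum_{\bc'}\Big(\pi\cdot\ind{\bc=\bc'}\cdot\sum_{\bp'\in S(\bc')}\ind{\bp=\bp'}\Big).
\end{equation}
We call the outer summands the \emph{pieces} of $\tau$. A piece is a product of digits, negated digits and the inner sum. Each of these factors is a $\{0,1\}$-valued affine function of the address gates. The product equals one exactly when the sum of the factors equals their number. Thus a piece is a single gate, with weights of absolute value at most $r+1$. As $\theta<d$, the total number of pieces is
\[
\sum_{j=0}^JM_j\max\{1,2^{jd}/Q\}\lesssim M+K^d/Q\lesssim hW.
\]
Since $h-2\ge h/3$, we can distribute them over the layers $3,\dots,h$ with $O(W)$ in each.

Every layer $\ell\ge4$ also contains one \emph{accumulator} for each term, equal to the sum of the pieces of that term placed before layer $\ell$. This sum lies in $\{0,1\}$, because it is at most $\tau$. It equals the preceding accumulator, if there is one, plus the pieces of the term in layer $\ell-1$. Hence it is a gate with weights in $\{0,1\}$. Finally, each term is the sum of its accumulator, if any, and its pieces in layer $h$. So $F$ is a combination of the gates of layer $h$, with coefficients $\gamma_\mu$ or $0$.

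\textbf{Lower Bound:}
Lemma~\ref{lem:test}(b) gives the summand $W^{-\bar s}$. For the other one, we count patterns on $\Gamma_K$, now with $K=\lceil A(hW^2)^{1/d}\rceil$ and $A\ge2$. There are $W^h$ choices of widths, and at most $D^W$ choices for the first layer by~\eqref{eq:list}. Each later neuron has at most $2^W$ weight vectors and $W+2$ inequivalent thresholds. The output contributes a factor of at most $(K^d+1)^{W+1}$ by~\eqref{eq:sauer}. The logarithm of the number of patterns is therefore
\[
O(hW^2+W\log K)=O(hW^2\log A).
\]
For a sufficiently large constant $A$ this is less than $A^dhW^2\le K^d$, and Lemma~\ref{lem:test}(a) applies.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:twolower} and~\ref{thm:deep}, the third hidden layer improves the error by a power of $W$ if $d\ge3$ and $s<d-1$. In all other cases, two hidden layers already reach the order $W^{-\bar s}$, which no depth improves.
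\end{remark}

\section{Three or More Hidden Layers, Real Weights}\label{sec:real}

To measure the cost of binary weights, we now determine the error without this restriction. The resulting networks are the plain Heaviside networks of~\cite{kong}, up to an affine recoding of the activations and one constant neuron for the output bias. Large weights no longer require duplication, so Lemma~\ref{lem:labels} can be used in every layer.

\begin{theorem}\label{thm:real}
For all $h\ge3$ and $W\ge2$,
\[
E^{\Rbb}_h(W)\asymp W^{-\bar s}+(hW^2\log W)^{-s/d}.
\]
\end{theorem}

\begin{proof}
\textbf{Upper Bound:}
We may assume $W\ge4$. We modify the circuit of Theorem~\ref{thm:deep}, with the same $Q$ and with $K$ the largest power of two not exceeding $\min\{W,(hW^2\log W)^{1/d}\}$. Lemma~\ref{lem:exp}(a) gives an $F$ of the required accuracy with $M\lesssim\sqrt W$ terms. Apply Lemma~\ref{lem:labels} with $m=\lceil q/6\rceil$. Then $T\le4Q^{1/3}$ and $B\le8^m/4\le2\sqrt Q\le Q$. Put $q'=\lfloor\log B\rfloor\le q$, and let $\omega\in[B]$ be the integer formed by the digits in positions $q+1,\dots,q+q'$. These positions exist because $d\ge2$. We add the indicators of the $2^{q'}$ values of $\omega$ to the address gates. They are computed in the same way as those of $\bp$.

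For a term of level $j$, let $\bc$ now be the possibly empty string of digits in positions $q+q'+1,\dots,jd$. There are sets $U(\bp,\bc)\subseteq[B]$ such that $\bk^j\in S$ is equivalent to $\omega\in U(\bp,\bc)$. With the labels $\kappa_t(\bp,\bc)$ of these sets, we replace~\eqref{eq:pieces} by
\[
\tau=\sum_{\bc',t}\ind{\lambda_t(\omega)-\kappa_t(\bp,\bc')+Te_{\bc'}=0}.
\]
Here $e_{\bc'}$ counts the vanishing factors of $\pi$ and the positions where $\bc$ differs from $\bc'$. The identity holds because $|\lambda_t-\kappa_t|<T$ forces $e_{\bc'}=0$ in every non-zero summand. Any function of $\bp$ alone or of $\omega$ alone is linear in the address gates, and $e_{\bc'}$ is affine in them. Each summand is therefore a difference of two gates, as in~\eqref{eq:tau}. We take the summands as the new pieces. Their number is
\[
T\sum_{j=0}^JM_j\max\{1,2^{jd-q-q'}\}\lesssim TM+\frac{TK^d}{BQ}\lesssim W^{5/6}+\frac{K^d}{W\log W}\lesssim hW.
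\]
We distribute and accumulate them as before, keeping the two gates of a piece in the same layer and reading them with opposite signs. With real weights, each gate is one neuron, and the output needs one further constant neuron. The width is thus $O(W)$.

\textbf{Lower Bound:}
Lemma~\ref{lem:test}(b) gives the first summand, which dominates the second if $h>W^d$. Let $h\le W^d$ and $K=\lceil A(hW^2\log W)^{1/d}\rceil$ with $A\ge2$, so that $\log K\lesssim\log A\cdot\log W$. Since zero weights are allowed, we may assume that all widths equal $W$. Applying~\eqref{eq:sauer} to one neuron after another, and then to the output, gives at most
\[
(K^d+1)^{(\max\{d,W\}+1)(hW+1)}
\]
patterns on $\Gamma_K$. The logarithm is $O(hW^2\log W\log A)$, which is less than $K^d$ for a sufficiently large constant $A$. Lemma~\ref{lem:test}(a) completes the proof.
\end{proof}

\begin{remark}
In terms of H\"older approximation at a given width, this answers the question of~\cite{kong} about large depth. If $d>2\max\{s,1\}$, the error decreases like $h^{-s/d}$ until $h$ reaches the order $W^{d/\max\{s,1\}-2}/\log W$, and its order is constant from then on. If $d\le2\max\{s,1\}$, three hidden layers are as good as any number, up to a constant factor.
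\end{remark}

\section{Binary Weights in the Output Layer}\label{sec:output}

In~\cite{yayla}, real output weights are removed by passing to a common denominator and duplicating neurons. This can enlarge the last hidden layer by an unbounded factor. We show that a constant factor suffices in a range that includes all Lipschitz functions.

\begin{theorem}\label{thm:output}
Let $h\ge2$ and $W\ge2$. If $s\le1$ or $h\ge5$, then $E_h^{\pm}(W)\asymp E_h(W)$.
\end{theorem}

\begin{proof}
Only the upper bound needs a proof. By Lemma~\ref{lem:dup}, it suffices to find circuits of the same size and accuracy as before, up to constants, whose output coefficients lie in $\{0,\pm\alpha\}$ for a rational $\alpha$.

\textbf{Case 1:} $s\le1$, and $h\ge3$ or $s<d-1$.
Use Lemma~\ref{lem:exp}(b) in place of (a). The exponent $\theta=s$ meets the requirement in the proof of Theorem~\ref{thm:two} if $h=2$, and that of Theorem~\ref{thm:deep} if $h\ge3$. Both constructions have output coefficients $0$ or $\pm\gamma_\mu$, so $\alpha=2^{-\lceil Js\rceil}$ works.

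\textbf{Case 2:} $s=1$ and $d=h=2$.
This is the only other case with $s\le1$, and we need error $O(1/W)$. Let $Q$ be the largest power of two not exceeding $W$, and let $L\lesssim1$ be a positive integer Lipschitz constant of $g$. On $[Q]^2$ define
\[
G(\bz)=\lfloor Qg(\bz/Q)/L\rfloor+2z_1.
\]
By~\eqref{eq:round}, the function $(L/Q)(G(\bz)-2z_1)$ approximates $f$ with error $O(1/Q)$. A unit step in $z_1$ increases $G$ by at least one, and a unit step in $z_2$ changes it by at most one. For $t\in\Zbb$, let $a_t(z_2)$ be the number of $z_1\in[Q]$ with $G(z_1,z_2)<t$. Then $G(\bz)\ge t$ is equivalent to $z_1\ge a_t(z_2)$, and
\[
a_t(z_2\pm1)\le a_{t+1}(z_2)\le a_t(z_2)+1
\]
whenever the arguments lie in $[Q]$. By~\eqref{eq:incr}, $\ind{z_1\ge a_t(z_2)}$ is a second-layer gate with weights in $\{0,\pm1\}$. For an integer $H\lesssim Q$ with $|G|\le H$, we have
\[
G(\bz)-2z_1=\sum_{t=-H+1}^{H}\ind{z_1\ge a_t(z_2)}-H-2\sum_{t=1}^{Q-1}\ind{z_1\ge t}.
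\]
With repeated and constant gates, this is a sum of $O(Q)$ gates with signs $\pm1$. We take $\alpha=L/Q$.

\textbf{Case 3:} $h\ge5$.
Use the circuit of Theorem~\ref{thm:deep} with $h-2\ge3$ layers and Lemma~\ref{lem:exp}(a). It has $M\lesssim\sqrt W$ terms, and we may assume $M\ge1$. Let layer $h-1$ consist of the terms $\tau_\mu$ themselves, computed like accumulators. Write $\lfloor MW\gamma_\mu\rfloor=Ma_\mu+a'_\mu$ with $a_\mu\in\Zbb$ and $a'_\mu\in[M]$. Then
\[
\sum_\mu a_\mu\tau_\mu+\sum_{t=1}^M\mathbb{I}\Big[\sum_\mu a'_\mu\tau_\mu\ge tM\Big]
=\Big\lfloor\frac1M\sum_\mu\lfloor MW\gamma_\mu\rfloor\tau_\mu\Big\rfloor,
\]
and this differs from $WF$ by at most $2$. Layer $h$ consists of $|a_\mu|$ copies of each $\tau_\mu$ and the $M$ gates in the second sum. Its size is at most $W\sum_\mu|\gamma_\mu|+2M\lesssim W$, and the loads of layer $h-1$ sum to at most $M^2\lesssim W$. With $\alpha=1/W$, the additional error is at most $2/W\le2W^{-\bar s}$.
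\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the order of the uniform approximation error of FC-BNNs on H\"older balls, for every width and every depth at which UA holds. With two hidden layers, the binary weights on the inputs lead to the exponent $s/(d-1)$, and a wider first layer gains at most a logarithm in that summand. With three or more hidden layers, the error is governed by the number of weights until the resolution $W^{-\bar s}$ of the first layer is reached. At these depths, real weights add only a factor $\log W$ to the storage capacity.

Two cases are not settled here in general. One is the error $E_2^{\Rbb}(W)$ for real weights and two hidden layers. The other is the error $E_h^{\pm}(W)$ for binary output weights when $s>1$ and $2\le h\le4$. We have also not optimized the dependence of the constants on $d$.

\end{document}
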